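# A Uniform Projection Property for Distribution Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ independent observations from an arbitrary distribution on $\mathbb{R}^m$. We prove that the empirical mean of $\min(F,1)$ is within $O(\sqrt{m/n})$ of its expectation, simultaneously for all sums $F$ of Bernstein functions of nonnegative quadratic polynomials. This class contains $\|X^Tz+b\|_p^p$ for every $0<p\le2$ and matrices $X$ of any width. The rate is optimal, and the statement fails for every $p>2$.

As a consequence, $O(m/\eta^2)$ observations estimate the total variation distance to every mean–covariance family at once, to accuracy $\eta$ at fixed confidence. We also obtain two reduction theorems. For each $0<p\le2$, a distribution with finite $p$-th moments can be replaced by $O(m/\eta^2)$ scenarios that preserve the $p$-th absolute moments of all projections within a factor $1\pm\eta$. A uniform distribution on $n\ge m$ points can be replaced by $O(\eta^{-2}m\log(en/m))$ of them that preserve the expectations of all the functions $F$ above within the same factor. This logarithm is necessary.

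## 1 Introduction

A decision made under uncertainty can be protected against a whole family of distributions, most commonly those with a prescribed mean and covariance. The projection property of Popescu [1], extended to matrices by Yu, Li, Schuurmans and Szepesvári [2], often reduces the resulting worst-case analysis to a low dimensional one. However, the protection is only useful if the family describes the true distribution, and in practice the family must be chosen from data. The concluding section of [2] raises this difficulty.

The usual remedy is a confidence region for the moments, obtained under assumptions such as bounded support [3; 4; 5]. Random matrix theory gives sample sizes linear in the dimension $m$, with constants that depend on the regularity of the one dimensional projections [6; 7]. For arbitrary data, a uniform sample controls a reweighted covariance, at the cost of a logarithmic factor [8]. Alternatively, one can apply Vapnik–Chervonenkis (VC) theory to all quadratic inequalities. This needs no assumptions and handles every family at once, but it uses order $m^2$ observations. It also does not cover families that bound, for example, the absolute deviation in every direction.

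We show that order $m$ observations suffice in all of these cases. The reason is a statistical counterpart of the projection property: after truncation, losses built from matrix projections are at most $4\pi$ times as complex as halfspaces. The comparison covers an infinite dimensional cone of losses and does not involve the width of the matrices.

Our first application is that a sample of linear size reveals the distance to every moment family, with two-sided error bounds. The second is scenario reduction. It implies that, for every $0<p\le2$, each $m$-dimensional subspace of $L_p$ embeds almost isometrically into $\ell_p^N$ with $N$ proportional to $m$. Section 4 compares this with earlier bounds.

The individual tools are classical. We use the random hyperplane identity familiar from [9], the exponential representation underlying Schoenberg's theory [10], and the convex hull and contraction arguments of margin theory [11]. The contribution lies in their combination.

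## 2 A Uniform Projection Property

Let $P$ be a Borel probability distribution on $\mathbb{R}^m$, and let $P_n$ be the empirical distribution of $n$ independent draws from it. We write $Pf=\int f\,dP$ and $a\wedge b=\min(a,b)$. The letter $C$ denotes absolute constants that may change from line to line.

Let $\mathcal Q$ be the cone of nonnegative polynomials of degree at most two. Its members are exactly the functions $q(z)=\|X^Tz+b\|_2^2$, with $X\in\mathbb{R}^{m\times d}$, $b\in\mathbb{R}^d$ and $d$ arbitrary.

**Definition 1** *A **Bernstein function** is a finite function on $[0,\infty)$ of the form*
$$\phi(s)=\beta s+\int_{(0,\infty)}(1-e^{-ts})\,\nu(dt),$$
*where $\beta\ge0$ and $\nu$ is a nonnegative measure. Let $\mathcal B$ be the cone of finite sums $\sum_j\phi_j(q_j)$ with $q_j\in\mathcal Q$ and $\phi_j$ Bernstein. Let $\mathcal C$ be the larger cone in which each $\phi_j$ may be any continuous, concave, nondecreasing function with $\phi_j(0)=0$.*

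Examples of Bernstein functions are $s^{p/2}$ for $0<p\le2$, $\log(1+s)$, $\sqrt{1+s}-1$ and $s/(1+s)$. The cone $\mathcal C$ also contains the Huber and Tukey losses of all affine functions. For a cone $\mathcal K$, put $\mathcal K\wedge1=\{F\wedge1:F\in\mathcal K\}$ and
$$\Delta_n(\mathcal K)=\sup_{F\in\mathcal K}\big|P_n(F\wedge1)-P(F\wedge1)\big|.$$
These suprema are measurable, because any set of continuous functions on $\mathbb{R}^m$ has a countable subset that is dense for locally uniform convergence.

For fixed points $z_1,\dots,z_n$ and independent uniform signs $\sigma_i$, the Rademacher average of a class $\mathcal H$ is
$$\mathcal R(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_ih(z_i).$$
Let $\rho$ be its value for the halfspace indicators $\mathbf 1\{x^Tz>a\}$, $x\in\mathbb{R}^m$, $a\in\mathbb{R}$. We need the following standard facts.

**Lemma 1 ([12] Section 3; [13] Chapter 26)**

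1. *Adding mixtures or pointwise limits of members of $\mathcal H$ does not change $\mathcal R(\mathcal H)$.*
2. *If $\Lambda$ is $L$-Lipschitz, then $\mathcal R(\Lambda\circ\mathcal H)\le L\,\mathcal R(\mathcal H)$.*
3. *For all choices of the points, $\rho\le C\sqrt{m/n}$.*
4. *If $\mathcal H$ takes values in $[0,1]$ and $\mathcal R(\mathcal H)\le r$ for all choices of the points, then with probability at least $1-\delta$,*
$$\sup_{h\in\mathcal H}|P_nh-Ph|\le2r+\sqrt{\log(2/\delta)/(2n)}.$$

**Theorem 1 (Uniform Projection Property (UPP))** *For all $z_1,\dots,z_n\in\mathbb{R}^m$,*
$$\mathcal R(\mathcal B\wedge1)\le4\pi\rho. \tag{1}$$
*Consequently, for every distribution $P$, with probability at least $1-\delta$,*
$$\Delta_n(\mathcal B)\le C\sqrt{\frac mn}+\sqrt{\frac{\log(2/\delta)}{2n}}. \tag{2}$$

**Proof:** We first pass from matrices to vectors. Let $q(z)=\|X^Tz+b\|_2^2$, and let $\mathbf g\sim\mathcal N(0,\mathbb I_d)$ and $\mathbf g_0\sim\mathcal N(0,1)$ be independent. The variable $\mathbf g^T(X^Tz+b)$ is centered Gaussian with variance $q(z)$. The planar wedge $\{(u,v):|v|<\sqrt{q(z)}\,u\}$ has angle $2\arctan\sqrt{q(z)}$. Therefore
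$$\Pr\big((X\mathbf g)^Tz>|\mathbf g_0|-\mathbf g^Tb\big)=\frac1\pi\arctan\sqrt{q(z)}. \tag{3}$$
As a function of $z$, the left side is a mixture of halfspace indicators. By Lemma 1.1, the class $\{\arctan\sqrt q:q\in\mathcal Q\}$ has Rademacher average at most $\pi\rho$.

With $t=\tan\theta$, the derivative of $\theta\mapsto\exp(-\tan^2\theta)$ on $[0,\pi/2)$ has absolute value $2t(1+t^2)e^{-t^2}$. Its maximum is $4/e$, attained at $t=1$. Lemma 1.2 gives
$$\mathcal R(\{e^{-q}:q\in\mathcal Q\})\le\frac{4\pi}e\rho. \tag{4}$$

Next let $F=\sum_j\lambda_j(1-e^{-q_j})$ be a finite sum with $\lambda_j\ge0$, and let $\mathbf N_j$ be independent Poisson variables with means $\lambda_j$. Then
$$e^{-F(z)}=\mathbb E\exp\Big(-\sum_j\mathbf N_jq_j(z)\Big). \tag{5}$$
Every realization of $\sum_j\mathbf N_jq_j$ belongs to $\mathcal Q$, so $e^{-F}$ is a mixture of the functions in (4).

On the points $z_i$, every member of $\mathcal B$ is a limit of such sums: discretize the integrals in Definition 1, and use $s=\lim_{k\to\infty}k(1-e^{-s/k})$. Hence the bound (4) also holds for $\{e^{-F}:F\in\mathcal B\}$.

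Finally, $F\wedge1=\Lambda(e^{-F})$, where $\Lambda(u)=(-\log u)\wedge1$ is $e$-Lipschitz on $(0,1]$. This proves (1). Lemmas 1.3 and 1.4 then give (2). ∎

The identity (5) is special to Bernstein functions. An approximate version covers every concave loss. The sample size remains linear in $m$, although its dependence on the accuracy is worse.

**Theorem 2 (UPP for Concave Losses)** *For all $z_1,\dots,z_n\in\mathbb{R}^m$, we have $\mathcal R(\mathcal C\wedge1)\le2\sqrt{\pi\rho}$. Hence (2) holds for $\mathcal C$ with $C(m/n)^{1/4}$ as its first term.*

**Proof:** On finitely many arguments, a concave nondecreasing function vanishing at zero agrees with a nonnegative combination of functions $s\mapsto(as)\wedge1$, $a>0$. It therefore suffices to consider $F=\sum_j\lambda_j(q_j\wedge1)$.

Fix $t>0$, let $\mathbf N_j$ be independent Poisson variables with means $t\lambda_j$, and put $u=\mathbb E[(\sum_j\mathbf N_jq_j)\wedge1]$. For any nonnegative numbers $s_k$,
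$$1-\prod_k\big(1-(s_k\wedge1)\big)\le\Big(\sum_ks_k\Big)\wedge1\le\sum_k(s_k\wedge1).$$
Apply this with $\mathbf N_j$ copies of each $q_j$ and take expectations. The result is $1-e^{-tF}\le u\le tF$. Since
$$\frac{1-e^{-tF}}t\ge\frac{1-e^{-t(F\wedge1)}}t\ge(F\wedge1)-\frac t2,$$
the remainder $(F\wedge1)-((u/t)\wedge1)$ lies in $[0,t/2]$. It contributes at most $t/4$ to the Rademacher average, because only the positive signs can increase the sum.

The function $u$ is a mixture of members of $\mathcal Q\wedge1$. By (1) and Lemma 1,
$$\mathcal R(\mathcal C\wedge1)\le\frac t4+\frac{4\pi\rho}t.$$
Minimize over $t$, and apply Lemmas 1.3 and 1.4. ∎

Neither the rate in Theorem 1 nor the range $p\le2$ can be improved.

**Proposition 1** *(a) For $n\ge m+1$, some $P$ satisfies $\mathbb E\Delta_n(\mathcal Q)\ge\sqrt{m/(8n)}$.*

*(b) Let $p>2$, and let $\mathcal K_p$ consist of the finite sums $\sum_j|x_j^Tz|^p$. For $n\le(m/p)^{p/2}/8$, some $P$ satisfies $\mathbb E\Delta_n(\mathcal K_p)\ge1/4$.*

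**Proof:** (a) Let $P$ be uniform on the $m+1$ vertices of a simplex. On these vertices, every indicator function is a sum of squares of barycentric coordinates. Thus $\Delta_n(\mathcal Q)$ is at least the total variation distance between $P$ and $P_n$. A binomial variable with parameters $n\ge2$ and $a\in[1/n,1-1/n]$ has mean absolute deviation at least $\sqrt{na(1-a)/2}$ [14]. Take $a=1/(m+1)$, sum over the vertices and divide by $2n$.

(b) Draw $v_1,\dots,v_{2n}$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. Khintchine's inequality gives $\mathbb E|v_i^Tv_j|^p\le(p/m)^{p/2}$ for $i\ne j$. We can therefore fix the vectors so that the numbers $s_i=\sum_{j\ne i}|v_i^Tv_j|^p$ have average at most $1/4$.

Let $P$ be the law of $v_i$ for a uniform index $i$. Let $U$ be the set of indices missed by the sample, and put $F(z)=\sum_{j\in U}|v_j^Tz|^p$. Then $P(F\wedge1)\ge|U|/(2n)\ge1/2$. At each sampled index $F(v_i)\le s_i$, so $\mathbb EP_nF\le1/4$. ∎

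## 3 Application to Worst-case Analysis from Data

Following [2], let $(\mu,\Sigma)$ denote the set of distributions whose mean is $\mu$ and whose covariance is $\Sigma\succeq0$. Write $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, and let $\mathrm{TV}(P,(\mu,\Sigma))$ be the infimum over $Q$ in the family.

More generally, a *constraint system* $\mathcal D$ over a cone $\mathcal K$ is any set of pairs $(F,c)$ with $F\in\mathcal K$ and $c\ge0$. It may be infinite. We measure its fit by the least mass that has to be removed from $P$ to satisfy it:
$$\mathrm{def}(P,\mathcal D)=\inf\big\{P(1-w):\ 0\le w\le1,\ \ P(wF)\le c\ \text{ for all }(F,c)\in\mathcal D\big\}.$$

**Theorem 3** *Let $\mathcal K$ be $\mathcal B$ or $\mathcal C$. For every $P$, every sample and every constraint system $\mathcal D$ over $\mathcal K$,*
$$|\mathrm{def}(P,\mathcal D)-\mathrm{def}(P_n,\mathcal D)|\le\Delta_n(\mathcal K). \tag{6}$$
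*In particular, with probability at least $1-\delta$,*
$$\sup_{\mu,\ \Sigma\succeq0}\big|\mathrm{TV}(P,(\mu,\Sigma))-\mathrm{TV}(P_n,(\mu,\Sigma))\big|\le C\sqrt{\frac mn}+\sqrt{\frac{\log(2/\delta)}{2n}}. \tag{7}$$

**Proof:** Let $\mathrm{cone}(\mathcal D)$ be the set of finite nonnegative combinations of pairs in $\mathcal D$. We claim that
$$\mathrm{def}(P,\mathcal D)=\sup_{(F,c)\in\mathrm{cone}(\mathcal D)}\big[P(F\wedge1)-c\big]. \tag{8}$$
By monotone convergence, each constraint $(F,c)$ can be replaced by the bounded constraints $(F\wedge k,c)$, $k=1,2,\dots$. For $(G,c)$ in the convex cone generated by these, consider
$$P(1-w)+P(wG)-c.$$
Its supremum over $(G,c)$ equals $P(1-w)$ if $w$ is feasible, and $+\infty$ otherwise. Its minimum over $0\le w\le1$ equals $P(G\wedge1)-c$.

The expression is affine in each argument. It is weakly continuous in $w$, which ranges over a weakly compact convex subset of $L_2(P)$. The minimax theorem [15] therefore allows the two operations to be exchanged. Letting the truncation levels increase proves (8). Applying (8) to both $P$ and $P_n$ proves (6).

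For (7), let $\tilde z=(1,z)$ and let $M$ be the common value of $\int\tilde z\tilde z^TdQ$ for $Q\in(\mu,\Sigma)$. Let $\mathcal D$ pair each $q\in\mathcal Q$ with its expectation under this family. Then $w$ is feasible exactly when
$$M_w:=\int w\,\tilde z\tilde z^TdP\preceq M.$$
It remains to show that $\mathrm{def}(P,\mathcal D)=\mathrm{TV}(P,(\mu,\Sigma))$ for every $P$.

If $Q\in(\mu,\Sigma)$, the density $w$ of the measure $P\wedge Q$ with respect to $P$ is feasible, and $P(1-w)=\mathrm{TV}(P,Q)$.

Conversely, let $w$ be feasible and put $t=P(1-w)$. After shrinking $w$ by an arbitrarily small amount we may assume $t>0$. The matrix $(M-M_w)/t$ is positive semidefinite with upper left entry one. It is therefore the moment matrix of a possibly degenerate Gaussian law $\Gamma$. The distribution $wP+t\Gamma$ belongs to $(\mu,\Sigma)$ and is within distance $t$ of $P$. ∎

Because (7) is uniform, the moments may be selected by any procedure after the data are seen. Below, $\Delta=\Delta_n(\mathcal B)$.

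**Corollary 1** *For a Borel set $A$, define the best moment certificate by*
$$U(P,A)=\inf_{\mu,\Sigma}\Big[\sup_{Q\in(\mu,\Sigma)}Q(A)+\mathrm{TV}(P,(\mu,\Sigma))\Big].$$
*Then, simultaneously for all $A$, we have $P(A)\le U(P,A)$ and $|U(P,A)-U(P_n,A)|\le\Delta$.*

**Proof:** The first claim follows from $P(A)\le Q(A)+\mathrm{TV}(P,Q)$. The second follows from (6) and the identification of $\mathrm{def}$ with $\mathrm{TV}$ just proved. ∎

The same quantity controls the value-at-risk of every loss in $\mathcal B$, up to a multiplicative margin.

**Proposition 2** *For all $F\in\mathcal B$, $t>0$ and $0<\gamma\le1$,*
$$P\big(F>(1+\gamma)t\big)\le P_n(F>t)+3\Delta/\gamma.$$
*The same inequality holds with $P$ and $P_n$ exchanged.*

**Proof:** Rescale so that $t=1$. The function $[(F\wedge(1+\gamma))-(F\wedge1)]/\gamma$ lies between the indicators of $\{F>1+\gamma\}$ and $\{F>1\}$. Its means under $P$ and $P_n$ differ by at most $(2+\gamma)\Delta/\gamma$. ∎

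**Chance constraints with cleaned data:** Suppose an adversary replaces $\kappa n$ observations, and the user then discards any $\alpha n$ observations, with $\alpha<1$. Let $\hat\mu$ and $\hat\Sigma$ be the moments of the uniform distribution on those that remain. That distribution is within $\alpha+\kappa$ of $P_n$ in total variation. Hence every decision whose worst-case failure probability over $(\hat\mu,\hat\Sigma)$ is at most $\epsilon$ has true failure probability at most $\epsilon+\alpha+\kappa+\Delta$. The number of joint constraints and the way the decision was chosen play no role.

**Covering ellipsoids:** Apply Proposition 2 with $F=\sqrt q$. If an ellipsoid contains a fraction $1-\epsilon$ of the sample, then its dilation by $1+\gamma$ about its center has true mass at least $1-\epsilon-3\Delta/\gamma$. Conversely, if an ellipsoid has true mass $1-\epsilon$, its dilation has empirical mass at least $1-\epsilon-3\Delta/\gamma$. A fixed margin thus reduces the sample size from the order $m^2$ given by the VC dimension to order $m$.

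## 4 Application to Scenario Reduction

Truncation cannot be avoided in Theorem 1, since a random sample may miss rare large losses. If the scenarios may be selected and reweighted, however, untruncated expectations can be preserved with small relative error. Call $P'$ an *$\eta$-reduction* of $P$ for a class $\mathcal F$ if it is a finitely supported probability distribution on the support of $P$ and
$$(1-\eta)PF\le P'F\le(1+\eta)PF\qquad\text{for all }F\in\mathcal F.$$

**Theorem 4** *Let $0<\eta<1$.*

*(a) Let $0<p\le2$ and let $P$ have finite $p$-th moments. Then $P$ has an $\eta$-reduction for $\{|x^Tz+b|^p:x\in\mathbb{R}^m,\ b\in\mathbb{R}\}$ with at most $Cm/\eta^2$ atoms. The constant does not depend on $p$.*

*(b) Let $P$ be uniform on a list of $n\ge m$ points. Then $P$ has an $\eta$-reduction for $\mathcal B$ with at most $C\eta^{-2}m\log(en/m)$ atoms, and one for $\mathcal C$ with at most $C\eta^{-4}m\log(en/m)$ atoms.*

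*(c) For all $m,J\ge1$ there is a list of $n=m(25^J-1)/24$ points such that every $\frac12$-reduction of its uniform distribution for $\mathcal B$ has at least $mJ$ atoms.*

Apply (a) to the joint law of a basis of an $m$-dimensional subspace of $L_p[0,1]$. The subspace then embeds into $\ell_p^N$, with $N\le Cm/\eta^2$ and distortion at most $((1+\eta)/(1-\eta))^{1/p}$.

Some cases of (a) are known. The case $p=2$ is the theorem of Batson, Spielman and Srivastava [16]. For $p<2$, the classical bounds [17; 18; 19; 20] exceed $m$ by at least a factor $\log m$. For $p=1$, we recall a recent preprint of Reis and Rothvoss [21] that removes this factor by a volume argument. We know of no earlier linear bound covering the whole range $0<p<2$, although the area is moving quickly and other recent preprints may overlap with (a).

For a single loss satisfying suitable growth conditions, [22] gives reductions with several logarithmic factors. Part (b) uses one set of scenarios for all the losses, and (c) shows that its dependence on $m$ and $n$ is optimal.

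The proof removes a fixed fraction of the scenarios at a time, as in [18] and in the partial coloring approach of [23]. Each step maximizes a random linear objective, an idea of Eldan and Singh [24]. The following lemma shows that a bound on the *truncated* class is all this step requires.

**Lemma 2** *Let $\mathcal K$ be a convex cone of nonnegative functions with $\mathcal R(\mathcal K\wedge1)\le r$ at the points $z_1,\dots,z_n$, where $r>0$. Let $b_1,\dots,b_n\in[1,2]$. Then there are $y_i\in[-b_i,b_i]$, with $y_i=-b_i$ for at least $n/15$ indices, such that*
$$\Big|\sum_iy_iF(z_i)\Big|\le80r\sum_iF(z_i)\qquad\text{for all }F\in\mathcal K. \tag{9}$$

**Proof:** Put $\tau=80r$ and $L=20/\tau$, and let $\mathrm{clip}$ be the nearest point map from $\mathbb{R}$ to $[-1,1]$. Consider the class $\mathcal H$ of functions
$$h=\mathrm{clip}\big((F_+\wedge L)-(F_-\wedge L)\big),\qquad F_+,F_-\in\mathcal K. \tag{10}$$
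Since $\mathcal K$ is a cone, Lemma 1.2 and the symmetry of the signs give $\mathcal R(\mathcal H)\le2Lr=1/2$. We can therefore fix signs $\sigma_i$ with
$$\sum_i\sigma_ih(z_i)\le n/2\qquad\text{for all }h\in\mathcal H. \tag{11}$$

Take finitely many functions $F_j\in\mathcal K$. Maximize $\sum_i\sigma_iy_i$ subject to $|y_i|\le b_i$ and to (9) for these functions. This linear program is feasible, and its value is at most $2n$. Let $y$ be an optimal solution.

Let $\lambda_j^+,\lambda_j^-\ge0$ be optimal multipliers for the two sides of (9). Put $F_\pm=\sum_j\lambda_j^\pm F_j$ and $D=F_+-F_-$. Strong duality gives
$$\sum_ib_i|\sigma_i-D(z_i)|+\tau\sum_i(F_++F_-)(z_i)\le2n.$$
Thus $(F_++F_-)(z_i)>L$ for at most $n/10$ indices. By complementary slackness, $D(z_i)=\sigma_i$ whenever $|y_i|<b_i$.

Let $T$ be the number of indices with $|y_i|=b_i$. The function (10) built from $F_\pm$ satisfies $h(z_i)=\sigma_i$ outside a set of at most $T+n/10$ indices. On that set, $\sigma_ih(z_i)\ge-1$. By (11),
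$$n-2(T+n/10)\le n/2,$$
so $T\ge3n/20$. The feasible set is symmetric. Hence one of $y$ and $-y$ is feasible and has at least $3n/40\ge n/15$ coordinates at their lower bounds.

For each finite subset of $\mathcal K$, the vectors with the required properties thus form a nonempty compact set. These sets have the finite intersection property, so some vector works for all of $\mathcal K$. ∎

**Proof of Theorem 4:** Put $\theta=\eta/10$. We use repeatedly that successive relative errors $\tau_1,\tau_2,\dots$ with sum at most $\theta$ combine to a factor in $[1-\theta,e^\theta]$.

(a) Write the functions as $|x^T\tilde z|^p$, with $\tilde z=(1,z)$ and $x\in\mathbb{R}^{m+1}$. We may restrict $x$ to the unit sphere of the span of $\{\tilde z:z\in\operatorname{supp}P\}$. On this sphere, $P|x^T\tilde z|^p$ is continuous and positive. Empirical averages converge to it uniformly almost surely, because the sphere is compact and the integrand is continuous in $x$ with integrable envelope $\|\tilde z\|_2^p$. So $P$ has a finitely supported $\theta$-reduction, from which we start.

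Suppose that $s$ points currently carry positive weights $a_i$. Apply Lemma 2 to the cone $\mathcal B$ on $\mathbb{R}^{m+1}$, at the points $v_i=a_i^{1/p}\tilde z_i$ and with $b_i=1$. By Theorem 1 we may take $r=C\sqrt{m/s}$. Now replace $a_i$ by $a_i(1+y_i)$.

At most $14s/15$ weights remain positive. Since $|x^Tv_i|^p=a_i|x^T\tilde z_i|^p$, every weighted sum changes by a relative error of at most $C\sqrt{m/s}$. Repeat this step while $s>N$. The errors are dominated by a geometric series with sum $C\sqrt{m/N}$, which is at most $\theta$ for a suitable $N\le Cm/\eta^2$.

The final sums are within a factor in $[(1-\theta)^2,e^{2\theta}]$ of the original expectations. The same holds for the total weight, since the constant $1$ is among the functions. Normalizing proves (a), because $e^{2\theta}/(1-\theta)^2\le1+\eta$.

(b) Let $\omega=1/2$ for $\mathcal B$ and $\omega=1/4$ for $\mathcal C$. We may assume $n>m/\eta^2$, since otherwise we keep all the points. Start with weights $a_i=1$. Call a point *light* if $a_i<\theta$, *heavy* if $a_i\ge n/m$, and *active* otherwise. Only active weights will be changed. They fall into at most
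$$K=\lceil\log_2(n/(m\theta))\rceil\le C\log(en/m)$$
groups, according to the interval $[2^j\theta,2^{j+1}\theta)$ that contains them.

Suppose there are $s$ active points. The groups with at least $s/(2K)$ members contain at least half of them. In each such group, apply Lemma 2 with $b_i=a_i/(2^j\theta)$, and replace $a_i$ by $a_i+2^j\theta y_i$.

The weights stay nonnegative, and at least $s/30$ of them become zero. By Theorem 1 or 2, every sum $\sum_ia_iF(z_i)$ changes by a relative error of at most $C(Km/s)^\omega$. Regroup and repeat while $s>N$. Since $s$ decreases geometrically, the errors sum to at most $C(Km/N)^\omega$. This is at most $\theta$ for a suitable $N\le CKm\,\eta^{-1/\omega}$.

Taking $F=1$ shows that the final total weight is at most $2n$, so there are at most $2m$ heavy points. Deleting the light points loses at most $\theta\sum_{i=1}^nF(z_i)$. At most $N+2m$ points remain, and they preserve all the sums within a factor in $[1-2\theta,e^\theta]$. Normalize as in (a).

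(c) For $1\le k\le m$ and $0\le j<J$, take $25^j$ copies of the point $25^{-j}e_k$, and call it level $j$ of axis $k$. Put
$$F_{jk}(z)=1-\exp(-25^{2j}z_k^2).$$
This function vanishes on the other axes. At level $i$ of axis $k$ it equals $1-1/e$ if $i=j$, is at most $1$ if $i<j$, and is at most $25^{2(j-i)}$ if $i>j$. Thus level $j$ contributes $(1-1/e)25^j$ to $nPF_{jk}$, and all other levels together contribute at most $25^j/12$.

Let $P'$ be a $\frac12$-reduction, and let $W_{ik}$ be $n$ times its mass at level $i$ of axis $k$. The upper bound on $P'F_{ik}$ gives $W_{ik}\le2\cdot25^i$. If $W_{jk}=0$, then
$$nP'F_{jk}\le25^j/6<\tfrac12(1-1/e)25^j,$$
which contradicts the lower bound on $P'F_{jk}$. Hence all $mJ$ locations carry mass. ∎

**Implications for portfolio selection:** With $p=1$, part (a) gives $O(m/\eta^2)$ scenarios that preserve the expected absolute deviation of every portfolio from every target. The only assumption is that the returns are integrable. Part (b) allows a historical data set to be compressed before the loss function has been chosen from $\mathcal B$ or $\mathcal C$.

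## 5 Concluding Remarks

The projection property of [1; 2] simplifies the analysis of a given family. We have shown that one dimensional projections also control the selection of a family from data. A sample of size linear in the dimension measures the fit of all mean–covariance families, and of all constraint systems over $\mathcal B$ or $\mathcal C$, without any assumption on the distribution. The same inequality yields scenario reductions of linear size for each exponent $0<p\le2$.

Three questions remain. We do not know whether the exponent $1/4$ in Theorem 2 can be raised to $1/2$. Theorem 4 is an existence result, and we do not claim an efficient algorithm for finding the scenarios. Finally, the shape restrictions studied in [2], namely symmetry, unimodality and log-concavity, are not covered by Theorem 3.

## References

[1] I. Popescu. "Robust mean-covariance solutions for stochastic optimization". *Operations Research*, 55(1), 2007.

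[2] Y.-L. Yu, Y. Li, D. Schuurmans and C. Szepesvári. "A general projection property for distribution families". *NIPS*, 2009.

[3] J. Shawe-Taylor and N. Cristianini. "Estimating the moments of a random vector with applications". *GRETSI*, 2003.

[4] G. C. Calafiore and L. El Ghaoui. "On distributionally robust chance-constrained linear programs". *Journal of Optimization Theory and Applications*, 130(1), 2006.

[5] J. Comden, A. S. Zamzam and A. Bernstein. "Data-driven moment-based distributionally robust chance-constrained optimization". arXiv:2109.08742, 2021.

[6] N. Srivastava and R. Vershynin. "Covariance estimation for distributions with $2+\varepsilon$ moments". *Annals of Probability*, 41, 2013.

[7] P. Yaskov. "Lower bounds on the smallest eigenvalue of a sample covariance matrix". arXiv:1409.6188, 2014.

[8] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. "Uniform sampling for matrix approximation". arXiv:1408.5099, 2014.

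[9] M. X. Goemans and D. P. Williamson. "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming". *Journal of the ACM*, 42(6), 1995.

[10] I. J. Schoenberg. "Metric spaces and completely monotone functions". *Annals of Mathematics*, 39, 1938.

[11] V. Koltchinskii and D. Panchenko. "Empirical margin distributions and bounding the generalization error of combined classifiers". *Annals of Statistics*, 30(1), 2002.

[12] S. Boucheron, O. Bousquet and G. Lugosi. "Theory of classification: a survey of some recent advances". *ESAIM: Probability and Statistics*, 9, 2005.

[13] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[14] D. Berend and A. Kontorovich. "A sharp estimate of the binomial mean absolute deviation with applications". *Statistics and Probability Letters*, 83, 2013.

[15] K. Fan. "Minimax theorems". *Proceedings of the National Academy of Sciences*, 39(1), 1953.

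[16] J. Batson, D. A. Spielman and N. Srivastava. "Twice-Ramanujan sparsifiers". *SIAM Journal on Computing*, 41(6), 2012.

[17] J. Bourgain, J. Lindenstrauss and V. Milman. "Approximation of zonoids by zonotopes". *Acta Mathematica*, 162, 1989.

[18] M. Talagrand. "Embedding subspaces of $L_1$ into $\ell_1^N$". *Proceedings of the American Mathematical Society*, 108, 1990.

[19] M. Talagrand. "Embedding subspaces of $L_p$ in $\ell_p^N$". In *Geometric Aspects of Functional Analysis*, Birkhäuser, 1995.

[20] G. Schechtman and A. Zvavitch. "Embedding subspaces of $L_p$ into $\ell_p^N$, $0<p<1$". *Mathematische Nachrichten*, 227, 2001.

[21] V. Reis and T. Rothvoss. "Linear-size $\ell_1$ sparsifiers". Preprint, 2026 (cited from memory).

[22] A. Jambulapati, J. R. Lee, Y. P. Liu and A. Sidford. "Sparsifying generalized linear models". *STOC*, 2024.

[23] V. Reis and T. Rothvoss. "Linear size sparsifier and the geometry of the operator norm ball". *SODA*, 2020.

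[24] R. Eldan and M. Singh. "Efficient algorithms for discrepancy minimization in convex sets". *Random Structures and Algorithms*, 53(2), 2018.
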